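# When Can a Server Stop Model Distillation? A Characterization by Oblivious Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

A provider cannot stop a client from learning what ordinary use of its model reveals. We ask whether it can stop everything beyond that. We show that this is possible for every efficient service if and only if infinitely-often oblivious transfer (OT) does not exist.

If such OT does not exist, then for each polynomial time budget a single efficient stateful server holds all attackers within that budget to the accuracy of an efficient passive learner. The server interrupts an honest client with arbitrarily small inverse-polynomial probability. The guarantee is for 0–1 loss, up to any additive constant, over a random model whose seed the server knows.

Conversely, any OT protocol gives a model that is hard to learn passively and that no efficient server can protect. This converse uses multi-turn honest clients. For i.i.d. honest queries it uses two-message OT.

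We also show, without assumptions, that in the i.i.d. setting an attack that survives every efficient monitor can be made undetectable, up to vanishing advantage.

## 1 Introduction

A client who wants to copy a model behind an API can collect ordinary conversations and train on them. It can also design its queries. The first strategy looks exactly like a population of legitimate users. The second can be far more powerful: noisy parities, for example, are easy to learn from chosen queries and are believed to be hard to learn from random ones. Stateful defenses try to remove this extra power by inspecting a client's history (Juuti et al., 2019).

Anonymous (2027), building on Canetti & Karchmer (2021) and Karchmer (2023), formalized this contest as a *distillation game* and asked which complexity-theoretic barriers govern it. For memoryless servers in the distribution-free setting, their answer is agnostic PAC learning. For stateful servers they give two examples. Hashed parities can be protected, under Learning Parity with Noise (LPN) in the random oracle model. Ordinary parities cannot be protected at small error rates, under the Planted XOR assumption.

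These examples leave the general case open. The defense depends on a hash function inside the model, and the attack depends on linear algebra. Neither tells us what to expect of another model class. We therefore ask: *can a stateful server always reduce distillation to passive learning, and if it cannot, what must the attacker be doing?*

Our answer is that the attacker must be supplying oblivious transfer. An attack that beats passive learning by a constant against every efficient monitor can be turned into an OT protocol that is secure on infinitely many input lengths. The attack may be adaptive, and it may be detected most of the time.

OT is widely believed to exist, so the result is most useful one class at a time. For a given class, either our generic defense succeeds or that class yields OT. There is no black-box construction of OT from one-way functions (Impagliazzo & Rudich, 1989), or even from public-key encryption (Gertner et al., 2000).

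## 2 Our Contributions

We work with uniform polynomial-time algorithms and 0–1 loss on labels that may be long strings. The model is generated from a random seed known to the server. We write io-OT for semi-honest OT that is secure on infinitely many input lengths.

**Auditing What a Client Has Learned (§4).** Suppose io-OT does not exist, and consider an efficient protocol in which a client learns a hypothesis. Along a subsequence of any infinite set of input lengths, the server can estimate the client's achievable error to any constant precision (Theorem 4.2). It needs no access to the client's coins.

**A Universal Stateful Defense (§5).** We turn audits into monitors that act before an answer is released, over polynomially many rounds. Without io-OT, they reduce every attacker to a passive learner, up to any constant error (Theorem 5.2). One polynomial-time server handles all attackers within a given polynomial time budget. One slightly superpolynomial server handles all efficient attackers. Average-case hardness of passive learning then gives fixed-server security with no change to the model class (Corollary 5.3).

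**A Matching Converse (§6).** From io-OT we build a service that no efficient server can protect (Theorem 6.1). This completes the equivalence when honest clients may hold multi-turn conversations. Two-message OT gives a counterexample with i.i.d. queries.

**Undetectability Is Necessary (§7).** In the i.i.d. game, an attack that succeeds with probability $1-o(1)$ against every efficient monitor can be made indistinguishable from honest use, up to advantage $o(1)$ (Theorem 7.1). This result is unconditional.

Appendix A discusses earlier work and the sources of our techniques. Appendices B–E contain the proofs.

## 3 Formal Problem: Monitored Services

Every algorithm receives $1^d$. *Efficient* means uniform probabilistic time $d^{O(1)}$. A party's *view* consists of its inputs, its coins and the messages exchanged.

**Definition 3.1** (Service)**.** *A service has a uniformly random seed $\theta$ of polynomial length, a polynomial query budget $n$, and three efficient algorithms:*

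1. *A **base server** $\mathcal S_0(\theta)$ answers one query per round. It may be randomized and stateful. Queries have a fixed polynomial length.*
2. *An **honest client** $\mathcal C$ makes $n$ queries, which may depend on earlier answers.*
3. *An **example generator** $\mathrm{Ex}(\theta)$ outputs a pair $(x,z)$ with $z\in\{0,1\}^{\ell}$.*

*A hypothesis is a possibly randomized circuit $f$. Its error is $\mathrm{err}_\theta(f)=\Pr_{(x,z)\leftarrow \mathrm{Ex}(\theta)}[f(x)\ne z]$.*

**The i.i.d. game.** The following special case is the average-case game of Anonymous (2027). The seed determines an efficiently computable deterministic model $h_\theta$. The honest client draws its queries independently from an efficiently samplable distribution $\mathcal D$. The base server is memoryless, and an example is $(x,\mathcal S_0(\theta,x))$ for $x\leftarrow\mathcal D$.

A server is *$\alpha$-accurate* if, for every $\theta$, the expected fraction of honest queries on which it differs from $h_\theta$ is at most $\alpha$. The *risk* of $f$ is $\Pr_{x\leftarrow\mathcal D}[f(x)\neq h_\theta(x)]$. A server can process a batch one query at a time, so our defenses also cover batched queries.

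**Definition 3.2** (Monitors and Passive Learners)**.** *An **episode** consists of the coins of a fresh copy of $\mathcal S_0(\theta)$ and its transcript with a client, cut after some number $r\in\{0,\dots,n\}$ of answers.*

*A **monitor** knows $\theta$ and inspects the successive episodes $e_0,e_1,\dots,e_n$ of an interaction. It sees $e_r$ before the $r$-th answer is released. Once it raises an alarm, all unreleased answers are replaced by a default value. Round $r$ is **cleared** if there is no alarm on $e_0,\dots,e_r$. The **false-alarm rate** is the maximum over $\theta$ of the probability of an alarm on $\mathcal C$.*

*A **passive learner** may request independent examples and independent views of $\mathcal C$ interacting with $\mathcal S_0(\theta)$. It chooses no queries.*

In the i.i.d. game, a passive learner is an honest client with a polynomially larger budget. Adding a monitor with false-alarm rate $1/q$ to an $\alpha$-accurate server gives an $(\alpha+1/q)$-accurate server.

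**Definition 3.3** (Defensible Service)**.** *A service is **defensible** if, for all polynomials $t,q$ and every constant $\varepsilon>0$, there are an efficient monitor and an efficient passive learner $\mathcal B$ with the following properties. For large $d$, the false-alarm rate is at most $1/q$. For every adversary $\mathcal A$ running in time $t$, and all large $d$,*
$$\Pr\big[\mathrm{err}_\theta(f_{\mathcal A})<\mathrm{err}_\theta(f_{\mathcal B})-\varepsilon\big]\le\varepsilon. \tag{3.1}$$
*Here $f_{\mathcal A}$ is the output of $\mathcal A$ against the monitored server, and $f_{\mathcal B}$ is the output of $\mathcal B$ for the same random seed.*

Inequality (3.1) compares the two learners model by model. It does not assume that passive learning is hard.

**Definition 3.4** (Oblivious Transfer)**.** *In an OT protocol, an efficient sender holds bits $x_0,x_1$ and an efficient receiver holds a bit $c$. The protocol is secure on an infinite set $I\subseteq\mathbb N$ if the following hold up to negligible error for $d\in I$, when both parties follow it:*

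1. *The receiver outputs $x_c$.*
2. *The sender's views for the two values of $c$ are computationally indistinguishable.*
3. *The receiver's views for the two values of $x_{1-c}$ are computationally indistinguishable.*

*We say that **io-OT exists** if some protocol is secure on some infinite set.*

## 4 Without Oblivious Transfer, Learning Can Be Audited

We first need a way to describe everything that an efficient party can predict.

**Preliminaries and Definitions.** Call an infinite set $I\subseteq\mathbb N$ *convergent* if the acceptance probability of every efficient algorithm on $1^d$ converges along $I$. There are countably many algorithms, so a diagonal argument shows that every infinite set has a convergent subset.

Fix a convergent $I$ and an efficient protocol, without private inputs, between a sender and a receiver. A *statistic* is a uniformly bounded function of $d$ and the two views that is a uniform limit of expected outputs of efficient algorithms with bounded outputs. A *sender statistic* or *receiver statistic* uses only that party's view.

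Statistics are closed under linear combinations and products. By polynomial approximation, they are closed under continuous functions. They are also closed under averaging over efficiently samplable data. Define
$$\langle u,v\rangle=\lim_{d\in I}\mathbb E[uv].$$
Identifying statistics at distance zero and completing gives a Hilbert space $\mathbb L$. Let $\mathbb L_S$ and $\mathbb L_R$ be the closures of the sender and receiver statistics, with orthogonal projections $P_S$ and $P_R$. Thus $P_Ru$ is the limit of the receiver's best efficient forecasts of $u$.

**Theorem 4.1** (The Sender Knows the Receiver's Forecasts)**.** *If io-OT does not exist, then $P_R\mathbb L_S\subseteq\mathbb L_S$ for every efficient protocol and every convergent $I$.*

If the inclusion fails, then $P_SP_R$ has a spectral value $\rho^2$ strictly between $0$ and $1$. Summing approximate eigenvectors over independent runs gives the parties two nearly Gaussian variables with correlation $\rho$. We show that the rest of a party's view tells it almost nothing more about the other party's variable. Two such pairs give a weak form of OT, which can be amplified.

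For learning, the consequence is as follows.

**Theorem 4.2** (Audit)**.** *Assume io-OT does not exist. Fix a service, a convergent $I$, and a constant $\delta>0$. Let $\Pi$ be an efficient protocol in which the sender draws $\theta$ and the receiver outputs a hypothesis $f$.*

*There is a constant $N$ such that, after the sender transmits $N$ further examples, the sender can efficiently compute a number $Q$ and the receiver can efficiently compute a hypothesis $f'$ satisfying*
$$\mathrm{err}_\theta(f')-\delta\ \le\ Q\ \le\ \mathrm{err}_\theta(f)+\delta \tag{4.1}$$
*with probability at least $1-\delta$ for all large $d\in I$.*

The sender cannot hope to estimate the error of $f$ itself, because the receiver could secretly spoil its output. The theorem gives the two implications we need. A good $f$ forces $Q$ to be small, and a small $Q$ means that the receiver can produce a good $f'$.

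## 5 A Universal Stateful Defense

An audit is not yet a defense. It takes place after the interaction, and it fails with constant probability. A monitor must act in time, and it has $n+1$ chances to interrupt an honest client by mistake.

We resolve both problems by having the server place the current episode among many simulated honest episodes. It then measures how much that one episode changes the audit of the whole collection. An honest episode almost never has noticeable influence. An episode that teaches something unavailable to passive learners does.

**Construction.** Fix a polynomial $q\ge d$ and let $K=(n+1)d^3q$. An *honest episode* is an interaction with $\mathcal C$, cut at a uniformly random $r\in\{0,\dots,n\}$. A *test* is an efficient algorithm $T(\theta,\omega,e^1,\dots,e^K)\in\{0,1\}$, where $\omega$ is its random tape. For fixed $\theta$ and $\omega$, define:

- $\bar g$, the expectation of $T$ on $K$ independent honest episodes;
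- $g(e)$, the same expectation after a uniformly random episode is replaced by $e$.

The monitor $M_T$ draws $\omega$ once. On each $e_r$, it estimates $g(e_r)-\bar g$ to within $1/d$ by simulation, with failure probability $2^{-d}$. It raises an alarm if the estimate has absolute value at least $2/d$.

**Lemma 5.1** (False Alarms)**.** *For all large $d$ and every test $T$, the monitor $M_T$ has false-alarm rate at most $1/(dq)$.*

The lemma holds for every test, so the server does not need to know which test is useful. It can run many of them.

**Theorem 5.2** (Universal Defense)**.** *Assume io-OT does not exist. Then the following hold for every service.*

1. ***Polynomial-time defense:*** *The service is defensible.*
2. ***One defense against all efficient adversaries:*** *Let $q$ be a polynomial, and let $c(d)\le d$ be efficiently computable and tend to infinity. There is a monitor with running time $d^{O(c(d))}$ and false-alarm rate at most $1/q$ for large $d$, with the following property. For every efficient adversary and every constant $\varepsilon>0$, some efficient passive learner satisfies (3.1) for all large $d$.*

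**Corollary 5.3** (Passive Hardness Gives Fixed-Server Security)**.** *Assume io-OT does not exist. In the i.i.d. game, let $\mathcal S_0$ be $\alpha$-accurate, and suppose every efficient passive learner has expected error at least $\gamma-o(1)$. Then one $(\alpha+1/q)$-accurate server, running in time $d^{O(c(d))}$, forces expected risk at least $\gamma-\alpha-o(1)$ on every efficient adversary.*

Anonymous (2027, Appendix F.7) ask whether their attack on parities extends to a constant error rate. Any such extension has the following consequence.

**Corollary 5.4** (Parities)**.** *Let $0<p<\alpha<1/2$ be rational constants. Suppose one efficient adversary learns a random parity with expected risk $o(1)$ from every efficient $\alpha$-accurate server under the uniform distribution. Then polynomial hardness of LPN with noise rate $p$ implies io-OT.*

To our knowledge, public-key constructions from LPN require vanishing noise (Alekhnovich, 2003) or subexponential hardness (Yu & Zhang, 2016). An attack of this kind proved from one-way functions alone would therefore be a major result in cryptography.

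## 6 Attacks from Oblivious Transfer

We now build a model that offers its own key as the second input of an OT. Honest clients ask for the first input, and the attacker asks for the second. The server cannot tell them apart.

**Theorem 6.1.** *Suppose an OT protocol is secure on $I$. The following hold along $I$.*

1. ***Multi-turn clients:*** *There is a service with a deterministic, memoryless base server for which every efficient passive learner has expected error $1-o(1)$. One efficient adversary achieves error $0$ with probability at least $1-\beta-o(1)$ against every efficient stateful server that alters the honest client's conversation with probability at most $\beta$.*
2. ***I.i.d. clients:*** *Suppose the protocol has two messages, and fix a rational $\beta\in(0,1)$. There is an i.i.d. game with a noiseless base server in which every efficient passive learner has expected risk at least $1-\beta-o(1)$. One efficient adversary, using a single batch of $d$ queries, has expected risk at most $\beta+\alpha/\beta+o(1)$ against every efficient $\alpha$-accurate stateful server.*

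Part 1 gives a service that is not defensible. Together with Theorem 5.2, it proves our characterization.

**Corollary 6.2** (Main Equivalence)**.** *Every service is defensible if and only if io-OT does not exist.*

## 7 Unstoppable Attacks Can Be Made Undetectable

An attack can succeed without being undetectable. It might reveal itself just after it has learned the model. It might also behave in a way that is suspicious but too common among honest users to be banned. Neither freedom adds power.

**Theorem 7.1.** *Consider the i.i.d. game and fix a polynomial $q$. Suppose an efficient adversary achieves error at most a rational constant $\gamma$, with probability $1-o(1)$, against every efficient monitor with false-alarm rate at most $1/q$. Then an efficient client with polynomially many queries to $\mathcal S_0$ satisfies:*

1. ***Distillation:*** *It achieves error $\gamma+o(1)$ with probability $1-o(1)$.*
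2. ***Undetectability:*** *Every efficient observer, even one who knows $\theta$, has advantage $o(1)$ in distinguishing its transcript from that of an honest client making the same number of queries.*

## 8 Conclusion & Discussion

Hardness of passive learning gives a provider something to protect. Oblivious transfer is the only obstacle to protecting it against chosen queries, in the sense of Corollary 6.2. Our results have four limitations.

1. *Precision.* The error gap is an arbitrary constant, and the resulting OT is secure infinitely often. The key-agreement dichotomy of Haitner et al. (2020) has the same two restrictions.
2. *Resources.* The monitor and the passive learner may use polynomially more resources than the attacker. The proof does not bound the exponent.
3. *Loss.* We treat 0–1 loss. We do not treat total variation distance between the output distributions of generative models.
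4. *The i.i.d. game.* Here OT is necessary for an unstoppable attack that beats passive learning, and two-message OT is sufficient. We leave the gap between them open.

### AI Use Statement

An AI system developed the results and wrote this paper. The proofs have not been independently reviewed.

### Reproducibility Statement

The paper contains no experiments. Beyond textbook facts, the proofs use OT amplification (Fact B.1), the Goldreich–Levin algorithm (Fact B.2), and the construction of pseudorandom functions (Fact D.1).

## A Related Work

**Distillation and Covert Learning.** Canetti & Karchmer (2021) and Karchmer (2023) construct attacks with innocent-looking queries from specific hardness assumptions. Holmgren & Jawale (2023) obtain unconditional covertness by dividing queries among several servers. Links between hidden learning and public-key cryptography appear in Canetti & Karchmer (2021) and in the cryptographic sensing of Ishai et al. (2019). Those works start from a learner with a secrecy guarantee. We assume only that the learner cannot be stopped, and we derive OT.

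**When Queries Do Not Help.** Angluin & Kharitonov (1995) use signatures to make membership queries useless on specially designed distributions. Feldman (2009) shows that queries do not help in distribution-free agnostic learning, and that they can help under the uniform distribution if one-way functions exist. Our theorem shows that against a stateful server, such a separation requires OT.

**Dichotomies for Two-Party Protocols.** The closest precursor of Theorem 4.1 is Haitner et al. (2020). They show that a protocol with one-bit outputs either yields infinitely-often key agreement or looks uncorrelated given its transcript. We borrow their idea of a nearly optimal efficient forecaster along a subsequence. Our forecasts use the parties' private views.

Crépeau & Kilian (1988) and Kilian (2000) derive OT from ideal noisy functionalities. Haitner et al. (2019) derive it from protocols with bounded leakage. Passing from correlated variables to correlated Gaussians by summation goes back to Witsenhausen (1975). Running every algorithm in an enumeration is Levin's standard device.

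**Empirical Work.** Allouah et al. (2026) and Libon et al. (2026) argue that distillation defenses must be evaluated against adaptive attackers. Our results concern asymptotic feasibility and do not supply a practical defense.

### A.1 Comparison with Anonymous (2027)

Their general defense lets the distribution and the server depend on the adversary. Their fixed-server defense covers one class and uses a random oracle. Corollary 5.3 gives a fixed server for every efficiently generated class that is passively hard on average, on its original distribution. It pays for this with the hypothesis that io-OT does not exist and with a slightly superpolynomial running time.

Their attack is undetectable by design and rests on a cryptographic assumption. Theorems 7.1 and 5.2 explain both features.

## B Proofs from Section 4 – Learning Can Be Audited

### B.1 Tools

In a *$\kappa$-weak OT on $I$*, two efficient parties have no inputs. The sender outputs $X_0,X_1\in\{\pm1\}$, and the receiver outputs $C\in\{0,1\}$ and $Y\in\{\pm1\}$. For every efficient $D$ with outputs in $\{\pm1\}$ and all large $d\in I$, we require
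$$\Pr[Y\ne X_C]\le\kappa,\qquad \big|\mathbb E[D(\mathrm{view}_R)X_{1-C}]\big|\le\kappa,\qquad \big|\mathbb E[D(\mathrm{view}_S)(-1)^C]\big|\le\kappa .$$

**Fact B.1** (Wullschleger, 2007; thesis, Chapters 6–7)**.** *There is an absolute constant $\kappa>0$ such that a $\kappa$-weak OT on $I$ implies an OT protocol secure on $I$.*

Wullschleger's definition also tells $D$ whether $Y=X_C$. This changes each advantage by at most $2\kappa$, which we absorb into the constant. His reduction works separately at each security parameter, so it applies along any infinite $I$.

Write $\chi_s(y)=(-1)^{\langle s,y\rangle}$ and $\hat p(y)=\mathbb E_s[p(s)\chi_s(y)]$.

**Fact B.2** (Goldreich & Levin, 1989; Kushilevitz & Mansour, 1993)**.** *Fix $\eta>0$. Given query access to $p:\{0,1\}^\ell\to[-1,1]$, one can estimate $\max_y\hat p(y)$ to within $\eta$ and find a $y$ attaining it to within $\eta$. The time is $\mathrm{poly}(\ell,d)$ and the failure probability is $2^{-d}$.*

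To obtain this form, list all coefficients of magnitude at least $\eta/4$, add one unlisted index if there is one, and estimate each listed coefficient. The algorithm only estimates averages of values and of products of two values. It therefore tolerates a sufficiently small constant error in evaluating $p$.

### B.2 Proof of Theorem 4.1

Suppose $P_R\mathbb L_S\not\subseteq\mathbb L_S$. We construct a $\kappa$-weak OT on $I$. In this subsection, probabilities and expectations denote limits along $I$. We allow complex-valued statistics when taking Fourier transforms.

**Step 1: A partially correlated pair.** The operator $\Lambda=P_SP_R$ on $\mathbb L_S$ is self-adjoint, with spectrum in $[0,1]$. For $u\in\mathbb L_S$,
$$\|P_Ru-P_SP_Ru\|^2=\|P_Ru\|^2-\|\Lambda u\|^2=\langle(\Lambda-\Lambda^2)u,u\rangle .$$
Hence $\Lambda\neq\Lambda^2$, and the spectrum contains $\rho^2$ for some $\rho\in(0,1)$. Put $\sigma^2=1-\rho^2$.

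Since $\Lambda1=1$, there are mean-zero unit vectors $u\in\mathbb L_S$ with $\|\Lambda u-\rho^2u\|$ arbitrarily small. Let $v=P_Ru/\|P_Ru\|$. Then $\|P_Ru\|$ is close to $\rho$, so $P_Ru$ is close to $\rho v$ and $P_Sv$ is close to $\rho u$.

Now approximate $u$ and $v$ by statistics, and center and normalize them. For every $\xi>0$, this gives a sender statistic $u$ and a receiver statistic $v$, each with mean $0$ and norm $1$, such that
$$\|P_Ru-\rho v\|\le\xi,\qquad\|P_Sv-\rho u\|\le\xi. \tag{B.1}$$
The number $\rho$ does not depend on $\xi$.

**Step 2: Independent runs.** Consider a constant number of independent runs of the protocol, and let $\phi_j$ be a statistic of run $j$. We claim that, in the combined protocol,
$$P_R\Big(\prod_j\phi_j\Big)=\prod_jP_R\phi_j. \tag{B.2}$$
By independence, norms multiply across runs, so these products extend continuously to elements of $\mathbb L$. The right side lies in the receiver's space. Its difference from $\prod_j\phi_j$ telescopes into products in which one factor, say from run $j$, is orthogonal to $\mathbb L_R$.

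It suffices to show that such a product is orthogonal to every receiver statistic $D$ of the combined protocol. By continuity, we may assume that the other factors are statistics. Multiply $D$ by those factors and average over the other runs. These runs can be sampled efficiently, so the result is a receiver statistic of run $j$. It is orthogonal to the remaining factor, which proves (B.2).

**Step 3: Gaussian correlation.** Let $G$ be a standard Gaussian vector in $\mathbb R^2$. For $F:\mathbb R^2\to\mathbb R$, write $\tilde F(y)=\mathbb E\,F(\rho y+\sigma G)$.

**Lemma B.3.** *Let $\zeta>0$, and fix finitely many continuous integrable functions $F$ with integrable Fourier transforms. There is an efficient protocol with sender statistics $U=(U_0,U_1)$ and receiver statistics $V=(V_0,V_1)$ such that, for each of these $F$,*
$$\|P_RF(U)-\tilde F(V)\|\le\zeta,\qquad\|P_SF(V)-\tilde F(U)\|\le\zeta,\qquad|\mathbb EF(V)-\mathbb EF(G)|\le\zeta .$$

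*Proof.* Take $u,v$ as in (B.1), and perform two blocks of $m$ independent runs. Let $U_b$ and $V_b$ be the sums of $u$ and $v$ over block $b$, divided by $\sqrt m$. We choose $\xi$ small and then choose the constant $m$ large.

Let $w=u-\rho v$. This statistic is bounded and has mean zero. By (B.1), $\|P_Rw\|\le\xi$ and $|\|w\|^2-\sigma^2|\le2\xi$. For $\lambda\in\mathbb R^2$, write
$$\Phi_\lambda=e^{i\lambda\cdot(U-\rho V)}=\prod_{j=1}^{2m}\phi_j,$$
where a run $j$ in block $b$ contributes
$$\phi_j=e^{i\lambda_bw_j/\sqrt m}=1+i\lambda_bw_j/\sqrt m+O(1/m).$$
The implied constant may depend on $\lambda$ and $w$. It follows that $\|P_R\phi_j-\mathbb E\phi_j\|\le|\lambda_b|\xi/\sqrt m+O(1/m)$. By (B.2),
$$\begin{aligned}\|P_R\Phi_\lambda-\mathbb E\Phi_\lambda\|^2&=\prod_j\|P_R\phi_j\|^2-\prod_j|\mathbb E\phi_j|^2\\&\le\sum_j\|P_R\phi_j-\mathbb E\phi_j\|^2\ \le\ |\lambda|^2\xi^2+o_m(1).\end{aligned}$$
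The first inequality uses $\prod a_j-\prod b_j\le\sum(a_j-b_j)$ for $0\le b_j\le a_j\le1$. In particular, the error caused by $\xi$ does not grow with $m$.

A second-order expansion gives $\mathbb E\Phi_\lambda\to e^{-|\lambda|^2\|w\|^2/2}$ as $m\to\infty$. Therefore $\Delta(\lambda)=\|P_R\Phi_\lambda-e^{-\sigma^2|\lambda|^2/2}\|$ satisfies
$$\Delta(\lambda)\le2,\qquad\limsup_{m\to\infty}\Delta(\lambda)\le(|\lambda|+|\lambda|^2)\xi .$$

Write $F(y)=\int\hat F(\lambda)e^{i\lambda\cdot y}\,d\lambda$. Multiplication by the receiver statistic $e^{i\rho\lambda\cdot V}$ commutes with $P_R$, so
$$\|P_RF(U)-\tilde F(V)\|\le\int|\hat F(\lambda)|\,\Delta(\lambda)\,d\lambda .$$
The integrand is dominated by $2|\hat F|$. The integral is thus at most $\zeta$ for small $\xi$ and then large $m$.

The second inequality follows by exchanging the parties. The third follows by Fourier inversion from $\mathbb Ee^{i\lambda\cdot V}\to e^{-|\lambda|^2/2}$. □

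**Step 4: Weak OT.** The sender will keep points near the corners of a square, and the receiver will keep points near the midpoints of its sides. Let $\psi(s)=\max(0,1-|s|/\delta)$, where $0<\delta<L/2$. For $x\in\{\pm1\}^2$, $c\in\{0,1\}$ and $y\in\{\pm1\}$, define
$$A_x(U)=\psi(U_0-Lx_0)\,\psi(U_1-Lx_1),\qquad B_{c,y}(V)=\psi(V_c-Ly)\,\psi(V_{1-c}).$$
These functions have integrable Fourier transforms. Their sums $A=\sum_xA_x$ and $B=\sum_{c,y}B_{c,y}$ are at most $1$.

Fix $L$ and let $\delta\to0$. Evaluating the Gaussian density gives, uniformly on the indicated supports,
$$\begin{aligned}\tilde A_x&=(1+o(1))\,\delta^2Z\,e^{\rho L^2x_cy/\sigma^2}&&\text{on }\operatorname{supp}B_{c,y},\\ \tilde B_{c,y}&=(1+o(1))\,\delta^2Z'e^{\rho L^2x_cy/\sigma^2}&&\text{on }\operatorname{supp}A_x.\end{aligned}$$
The positive constants $Z,Z'$ do not depend on $x,c,y$. The first main term does not depend on $x_{1-c}$. The second, summed over $y$, does not depend on $c$. Choosing $L$ large and then $\delta$ small, we obtain
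$$\sum_{x:\,x_c\ne y}\tilde A_x\le\frac\kappa4\tilde A\quad\text{and}\quad\Big|\sum_xx_{1-c}\tilde A_x\Big|\le\frac\kappa4\tilde A\qquad\text{on }\operatorname{supp}B_{c,y}, \tag{B.3}$$
$$\Big|\sum_{c,y}(-1)^c\tilde B_{c,y}\Big|\le\frac\kappa4\tilde B\qquad\text{on }\operatorname{supp}A. \tag{B.4}$$

A *trial* runs the protocol of Lemma B.3 for these functions. The sender outputs $X=x$ with probability $A_x(U)$ and otherwise rejects. The receiver outputs $(C,Y)=(c,y)$ with probability $B_{c,y}(V)$ and otherwise rejects. These probabilities are statistics, so each can be implemented efficiently to within $\zeta$. The parties announce whether they rejected. Let $J$ be the event that neither did.

With absolute implied constants, Lemma B.3 gives
$$\Pr[J]=\mathbb E[B(V)\tilde A(V)]+O(\zeta)=\mathbb E[A(U)\tilde B(U)]+O(\zeta).$$
Hence $\Pr[J]\ge j_0-O(\zeta)$, where $j_0=\mathbb EB(G)\cdot\min_{\operatorname{supp}B}\tilde A$ is positive and independent of $\zeta$.

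Let $D$ be an efficient predictor on the receiver's view, evaluated as if the sender announced acceptance. Let $D_{c,y}$ be the expectation of $D\cdot\mathbb 1[(C,Y)=(c,y)]$ given the receiver's view before it samples its output. This is a receiver statistic with $|D_{c,y}|\le B_{c,y}(V)+\zeta$. The two outputs are sampled with independent coins. By Lemma B.3 and (B.3),
$$\begin{aligned}\big|\mathbb E[D\,X_{1-C}\mathbb 1_J]\big|&\le\Big|\sum_{c,y}\Big\langle D_{c,y},\sum_xx_{1-c}A_x(U)\Big\rangle\Big|+O(\zeta)\\&\le\Big|\sum_{c,y}\Big\langle D_{c,y},\sum_xx_{1-c}\tilde A_x(V)\Big\rangle\Big|+O(\zeta)\ \le\ \frac\kappa4\Pr[J]+O(\zeta).\end{aligned}$$

The first part of (B.3) gives the same bound on $\Pr[Y\ne X_C,\ J]$. Exchanging the parties and using (B.4) gives the same bound on the sender's correlation with $(-1)^C$. For $\zeta$ small compared with $\kappa j_0$, all three quantities are at most $\kappa/2$ conditioned on $J$.

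Finally, run $d$ independent trials and keep the first in which $J$ occurs. There is one with probability $1-o(1)$. The other trials do not help a predictor: given one accepted trial, a reduction can simulate $d$ trials and substitute the given one for the first accepted one. We have constructed a $\kappa$-weak OT on $I$, and Fact B.1 gives io-OT. □

### B.3 Proof of Theorem 4.2

Fix a small constant $\eta>0$. Let $\Pi_N$ be $\Pi$ followed by the transmission of $N$ examples. Define $\Pi_N^+$ by adding one more step: the sender draws an example $(x,z)$ and a uniform $s\in\{0,1\}^\ell$, and sends only $(x,s)$. The bit $a=\chi_s(z)$ is a sender statistic.

**Choosing a forecast.** Let $b_N=\|a-P_Ra\|^2$ in $\Pi_N^+$. This sequence is nonincreasing and lies in $[0,1]$. Fix $N$ with $b_N-b_{N+1}\le\eta^2$.

Choose a receiver statistic $p$ of $\Pi_N^+$ with $\|p-P_Ra\|\le\eta$. We may clip $p$ to $[-1,1]$, because clipping cannot increase $\|a-p\|^2=b_N+\|p-P_Ra\|^2$. By Theorem 4.1, there is a sender statistic $p'$ with $\|p-p'\|\le2\eta$. We clip $p'$ in the same way.

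Now regard $p$ as a statistic of $\Pi_{N+1}^+$ that ignores the extra example. There, $\|a-p\|^2\le b_{N+1}+2\eta^2$, so $\|p-P_Ra\|\le\sqrt2\,\eta$. Every receiver statistic $v$ of $\Pi_{N+1}^+$ therefore satisfies
$$|\langle a-p,v\rangle|\le\sqrt2\,\eta\,\|v\|. \tag{B.5}$$

**The algorithms.** Fix the views in $\Pi_N$, and let $W$ be the receiver's view. Let $\hat p_x$ be the Fourier transform of $p(W,x,\cdot)$ in the variable $s$. Let $\hat p'$ be the corresponding transform of $p'$, which may also depend on the coins of the final example. Averaging over that example, put
$$Q_R=1-\mathbb E\max_y\hat p_x(y),\qquad Q_S=1-\mathbb E\max_y\hat p'(y).$$
Each Fourier coefficient is $1$-Lipschitz in the $L^1$ norm. Hence $\mathbb E|Q_R-Q_S|\le2\eta+o(1)$ along $I$.

The sender can generate examples itself. By sampling and Fact B.2, it computes $Q$ with $|Q-Q_S|\le\eta$ with probability $1-o(1)$. The hypothesis $f'$, on input $x$, applies Fact B.2 to $p(W,x,\cdot)$ and returns an approximate maximizer. We choose its precision so that the expectation of $\hat p_x(f'(x))$ is at least $\max_y\hat p_x(y)-\eta$.

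**The forecast matches the true error.** For $\varphi\in\{f,f'\}$, define
$$\Delta_\varphi(W,\theta)=1-\mathrm{err}_\theta(\varphi)-\mathbb E\,\hat p_x(\varphi(x)),$$
where the expectation is over the example and the coins of $\varphi$. Orthogonality of characters gives
$$\Delta_\varphi=\mathbb E\big[(a-p)\,\chi_s(\varphi(x))\mid W,\theta\big].$$

Let $(x_0,z_0)$ be the extra example in $\Pi_{N+1}^+$. The quantity $\mathbb 1[\varphi(x_0)=z_0]-\hat p_{x_0}(\varphi(x_0))$ also has conditional mean $\Delta_\varphi$. Multiply it by $\chi_s(\varphi(x))$ and average over independent coins for the two evaluations of $\varphi$. The result is a receiver statistic $v$ with $|v|\le2$.

Given $(W,\theta)$, the two examples are independent. So (B.5) yields
$$\lim_{d\in I}\mathbb E[\Delta_\varphi^2]=\langle a-p,v\rangle\le3\eta .$$
By the definitions,
$$\mathrm{err}_\theta(f)\ge Q_R-\Delta_f,\qquad\mathrm{err}_\theta(f')\le Q_R+\eta-\Delta_{f'}.$$
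Markov's inequality now gives (4.1) when $\eta$ is small enough in terms of $\delta$. □

## C Proofs from Section 5 – A Universal Stateful Defense

### C.1 Proof of Lemma 5.1

Fix $\theta$ and $\omega$. Let $e^1,\dots,e^K$ be independent honest episodes, and put $g_j(e)=\mathbb E[T\mid e^j=e]$. The variables $g_j(e^j)-\bar g$ are projections of $T-\bar g$ onto mutually orthogonal subspaces. Thus $\sum_j\mathrm{Var}(g_j)\le\mathrm{Var}(T)\le1/4$.

Since $g$ is the average of the $g_j$, convexity gives $\mathrm{Var}(g)\le1/(4K)$. By Chebyshev's inequality, an honest episode has $|g(e)-\bar g|\ge1/d$ with probability at most $d^2/(4K)$.

The length of an honest episode is uniform on $n+1$ values. Summing over lengths, and including estimation failures, bounds the false-alarm rate by
$$(n+1)\Big(\frac{d^2}{4K}+2^{-d}\Big)\le\frac1{dq}. \qquad\square$$

### C.2 One Adversary and One Error Threshold

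Fix an efficient adversary $\mathcal A$. We let it run to completion against $\mathcal S_0$ and determine afterwards which rounds a monitor clears. Let $f_r$ be the hypothesis it would output, with the same coins, if all answers after round $r$ were replaced by the default.

The real output is $f_r$ for the last cleared round $r$. The only exception is an alarm on $e_0$. That event does not depend on the client, so its probability is at most the false-alarm rate.

We repeatedly use *validation*. By Hoeffding's inequality, $d^3$ fresh examples estimate the errors of polynomially many hypotheses to within $1/d$, except with probability $o(1)$.

**Lemma C.1.** *Assume io-OT does not exist. Fix a convergent $I$ and rational constants $\gamma\ge0$ and $\varepsilon,\delta>0$. There are a test $T$ and an efficient passive learner $\mathcal B$ such that, for all large $d\in I$,*
$$\Pr\big[\mathrm{err}_\theta(f_r)\le\gamma\text{ for some }r\text{ cleared by }M_T,\ \text{ and }\ \mathrm{err}_\theta(f_{\mathcal B})>\gamma+\varepsilon\big]\le\delta .$$

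*Proof.* Consider the following protocol $\Pi$.

1. The sender draws $\theta$ and sends $d^3$ validation examples.
2. The receiver privately chooses a uniform *mode* in $\{0,1\}$ and a uniform position $j\in[K]$.
3. The parties produce $K$ episodes. In each, the sender runs a fresh copy of $\mathcal S_0(\theta)$. All episodes are honest, except episode $j$ in mode 1.
4. In that episode, the receiver runs $\mathcal A$. It stops at the first round $\tau$ for which $f_\tau$ has validation error at most $\gamma+1/d$. If there is no such round, it stops at $\tau=n$.
5. The receiver outputs $f=f_\tau$ in mode 1, and a fixed hypothesis in mode 0.

Apply Theorem 4.2 with precision $\delta'=\min(\varepsilon/4,\delta/6)$ to obtain $N$, $Q$ and $f'$. Let $\mathcal G$ be the event (4.1), and write $\Pr_0,\Pr_1$ for probabilities in the two modes. For large $d\in I$, both $\Pr_0[\neg\mathcal G]$ and $\Pr_1[\neg\mathcal G]$ are at most $2\delta'$.

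**The test and the learner.** Let $\omega$ contain the coins for all examples and for computing $Q$. Then $Q$ is a function of $\theta$, $\omega$ and the $K$ episodes. Define
$$T=\mathbb 1[Q\le\gamma+\varepsilon/2].$$
A passive learner can sample the receiver's view in mode 0. The learner $\mathcal B$ does so $d$ times, computes $f'$ each time, and selects one of the results by validation.

**Easy seeds.** Call $\theta$ *easy* if $\Pr_0[T=1\text{ and }\mathcal G\mid\theta]\ge\delta'$, and *hard* otherwise. When $T=1$ and $\mathcal G$ holds, $f'$ has error at most $\gamma+3\varepsilon/4$. On easy seeds, $\mathcal B$ therefore has error at most $\gamma+\varepsilon$, except with probability $o(1)$.

**Hard seeds.** By the definition of a hard seed,
$$\mathbb E[\mathbb 1_{\rm hard}\,\bar g]=\Pr\nolimits_0[\theta\text{ is hard and }T=1]\le3\delta'. \tag{C.1}$$

Consider the run of $\mathcal A$ under the monitor $M_T$. Use the validation examples determined by the monitor's tape $\omega$ to define $\tau$ as in step 4. These examples are independent of the run, given $\theta$. Let $\mathcal E$ be the event that
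$$\theta\text{ is hard},\qquad\mathrm{err}_\theta(f_\tau)\le\gamma+2/d,\qquad g(e_\tau)\le\bar g+3/d .$$

Suppose $\theta$ is hard and some cleared round $r$ has $\mathrm{err}_\theta(f_r)\le\gamma$. Unless an estimate fails, round $r$ passes validation. Then $\tau\le r$, so round $\tau$ is also cleared and $\mathcal E$ holds. It remains to bound $\Pr[\mathcal E]$.

The seed, the tape $\omega$, the run of $\mathcal A$ and the time $\tau$ have the same joint distribution as in mode 1. Conditioned on them, the probability that $T=1$ in mode 1 is exactly $g(e_\tau)$. If $\mathcal E$ and $\mathcal G$ both hold, then $Q\le\gamma+2/d+\delta'$, so $T=1$ for large $d$. Thus
$$\mathbb E[\mathbb 1_{\mathcal E}\,(1-g(e_\tau))]\le\Pr\nolimits_1[\neg\mathcal G]\le2\delta'.$$
On the other hand, (C.1) and the definition of $\mathcal E$ give
$$\mathbb E[\mathbb 1_{\mathcal E}\,g(e_\tau)]\le3\delta'+3/d .$$
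Adding the two bounds gives $\Pr[\mathcal E]\le5\delta'+3/d$, which proves the lemma. □

### C.3 All Input Lengths and All Thresholds

Enumerate tests as $T_1,T_2,\dots$, where $T_j$ is stopped after $d^j$ steps and every machine occurs infinitely often. Enumerate passive learners as $\mathcal B_1,\mathcal B_2,\dots$ in the same way. A machine that is stopped, or whose output is invalid, returns a default. Let $M^{(k)}$ raise an alarm whenever one of $M_{T_1},\dots,M_{T_k}$ does. For $k\le d$, its false-alarm rate is at most $1/q$.

**Lemma C.2.** *Assume io-OT does not exist. For every efficient $\mathcal A$ and $\varepsilon>0$, there are a constant $k$ and an efficient passive learner $\mathcal B$ with the following property. For all large $d$, with probability at least $1-\varepsilon$, every round $r$ cleared by $M^{(k)}$ satisfies $\mathrm{err}_\theta(f_r)\ge\mathrm{err}_\theta(f_{\mathcal B})-\varepsilon$.*

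*Proof.* We may assume that $\varepsilon$ is rational. Fix rational $\gamma\ge0$ and $\delta>0$. Let $p_k(d)$ be the probability that some round cleared by $M^{(k)}$ has $\mathrm{err}_\theta(f_r)\le\gamma$, while all of $\mathcal B_1,\dots,\mathcal B_k$ have error above $\gamma+\varepsilon/3$. This probability is nonincreasing in $k$.

We claim that some $k$ has $p_k(d)\le\delta$ for all large $d$. Otherwise, choose $d_1<d_2<\cdots$ with $p_k(d_k)>\delta$, and pass to a convergent subset $I$. By monotonicity, every fixed $k$ has $p_k(d)>\delta$ for all large $d\in I$. But the test and learner given by Lemma C.1 for $I$, with gap $\varepsilon/3$, occur in the enumerations. This is a contradiction.

Apply the claim to each multiple $\gamma$ of $\varepsilon/3$ in $[0,1+\varepsilon/3]$. Choose $\delta$ so that the failure probabilities sum to at most $\varepsilon/2$, and take the largest resulting $k$. Let $\mathcal B$ select among $\mathcal B_1,\dots,\mathcal B_k$ by validation.

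Suppose none of the failure events occurs, and let $r$ be a cleared round. Rounding $\mathrm{err}_\theta(f_r)$ up to the grid shows that some $\mathcal B_j$ has error at most $\mathrm{err}_\theta(f_r)+2\varepsilon/3$. Validation adds at most $2/d$. □

### C.4 Proof of Theorem 5.2

We may assume $q\ge d$.

**Part 2.** Use the monitor $M^{(c(d))}$. It has the stated running time and false-alarm rate. For every constant $k$ and all large $d$, it clears only rounds that $M^{(k)}$ clears. Apply Lemma C.2 with $\varepsilon/2$. An alarm on $e_0$ adds at most $1/q$ to the failure probability.

**Part 1.** We encode the adversary in the security parameter. Write each parameter uniquely as $d'=d^2+j$ with $0\le j\le2d$. Define a service that, at parameter $d'$, is the original service at parameter $d$. Define an adversary that, at parameter $d'$, runs the $j$-th machine on $1^d$ for $t(d)$ steps. Both are efficient.

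Apply Lemma C.2 to this pair, with precision $\varepsilon/2$ and false-alarm rate at most $1/((2d+1)q(d))$. At parameter $d$, run the resulting monitors for all $2d+1$ values of $j$, and raise an alarm if any of them does. Run the corresponding passive learners and select one output by validation.

Both combined algorithms are efficient, and the false-alarm rate is at most $1/q$. Every adversary running in time $t$ is among the first $2d+1$ machines once $d$ is large. Additional monitors only remove cleared rounds. Validation costs $2/d$ in error, and validation failures and an alarm on $e_0$ cost $o(1)$ in probability. This proves (3.1). □

### C.5 Proofs of the Corollaries

*Proof of Corollary 5.3.* Use the monitor of Theorem 5.2(2). By (3.1), every efficient adversary has expected error at least $\gamma-2\varepsilon-o(1)$, for every $\varepsilon>0$. The label of an example differs from $h_\theta(x)$ with probability at most $\alpha$. The risk is therefore at least the error minus $\alpha$. □

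*Proof of Corollary 5.4.* Let $\mathcal S_0$ flip each parity label independently with probability $p$. Under LPN, every efficient passive learner has expected error at least $1/2-o(1)$. Otherwise, testing its hypothesis on one more sample would distinguish LPN samples from uniform ones.

Suppose io-OT does not exist. Theorem 5.2(1) gives an efficient $(p+1/d)$-accurate server against which the given adversary has expected error at least $1/2-2\varepsilon-o(1)$. This server is $\alpha$-accurate for large $d$, so the adversary's expected error is at most $p+o(1)$. For small $\varepsilon$, this is a contradiction. □

## D Proofs from Section 6 – Attacks from Oblivious Transfer

**Fact D.1** (Impagliazzo & Luby, 1989; Håstad et al., 1999; Goldreich et al., 1986)**.** *An OT protocol secure on $I$ implies pseudorandom functions secure on $I$, with any polynomial input and output lengths.*

These reductions also work separately at each security parameter. All asymptotics below are along $I$.

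*Proof of Theorem 6.1.* Parallel repetition with one choice bit gives OT for strings. Assume that the receiver speaks first. Let $F,F'$ be pseudorandom functions on $d$-bit inputs, where $F$ has $d$-bit outputs. Let $\theta=(k,k')$ consist of independent keys. The deterministic model $h_\theta$ answers two kinds of prompts, padded to a common length.

- On a *plain prompt* $u\in\{0,1\}^d$, it returns $F_k(u)$.
- On a *protocol prompt* $(\nu,\nu',m_1,\dots,m_j)$, it returns the OT sender's reply to the messages $m_1,\dots,m_j$. The sender's inputs are the zero string and $k$, and its coins are $F'_{k'}(\nu)\oplus\nu'$.

An *honest conversation* chooses $\nu,\nu'$ uniformly and runs the OT receiver with choice $0$. The base server returns the answers of $h_\theta$.

**Passive hardness.** Consider an efficient learner that sees honest conversations, including the receiver's coins, and random plain prompts with their labels. We make three changes, each of which is computationally undetectable.

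1. Replace $F'_{k'}$ by a random function. The values $\nu$ are distinct except with negligible probability, so every conversation now uses fresh sender coins.
2. Replace the sender's second input by the zero string. This is justified by sender privacy.
3. Replace $F_k$ by a random function.

After these changes, the learner predicts the label of a fresh plain prompt with negligible probability. The same therefore holds in the original experiment.

**Part 1.** The honest client holds one honest conversation. Examples are uniform plain prompts with their labels. The adversary holds one conversation with choice $1$. If the server alters no reply, the adversary obtains $k$, except with negligible probability, and outputs $F_k$.

It remains to compare the probability of an alteration for the two choice bits. Suppose we are given the sender's view in an OT execution on the zero string and a random $k$. Choose $k'$ and $\nu$ uniformly, and set $\nu'$ so that $F'_{k'}(\nu)\oplus\nu'$ equals the sender's coins. These values have the correct joint distribution. Feed the resulting prompts to the server, and stop at its first altered reply.

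For either choice bit, this efficient procedure reproduces the probability of an alteration exactly. By receiver privacy, the two probabilities differ negligibly. The adversary thus succeeds with probability at least $1-\beta-o(1)$.

**Part 2.** A conversation now consists of one prompt. Let $\mathcal D$ output an honest protocol prompt with probability $\beta$, and a uniform plain prompt otherwise. Passive hardness gives expected risk at least $1-\beta-o(1)$.

The adversary draws $d$ queries in the same way, but uses choice $1$ in every protocol prompt. By receiver privacy and a hybrid argument, its batch is indistinguishable from an honest batch, even given $\theta$. The fraction of altered answers can be computed efficiently from $\theta$, so its expectation is at most $\alpha+o(1)$.

With probability $1-o(1)$, the batch contains $(1\pm o(1))\beta d$ protocol prompts. The adversary decodes the reply to a uniformly random one. It obtains $k$ except with probability $\alpha/\beta+o(1)$, and it then answers every plain prompt correctly. Its expected risk is at most $\beta+\alpha/\beta+o(1)$. □

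## E Proofs from Section 7 – Undetectability

*Proof of Theorem 7.1.* We may increase $q$ so that $q\ge d$. Use the protocol $\Pi$ from the proof of Lemma C.1, whose definition requires no assumption. The new client plays the receiver in mode 1. It obtains its validation examples by making $d^3$ honest queries, concatenates the $K$ episodes, and pads with honest queries to a total of $d^3+Kn$.

The base server is memoryless, so one interaction with it simulates all the episodes. In mode 0, the episode lengths are independent of the queries and answers. The same procedure in mode 0 therefore produces exactly an honest i.i.d. transcript.

Any efficient observer of the transcript defines a test $T$. Its tape $\omega$ generates the validation examples, the padding and the observer's coins. The observer accepts with probability $\mathbb E[\bar g]$ in mode 0 and $\mathbb E[g(e_\tau)]$ in mode 1.

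By Lemma 5.1, the hypothesis of the theorem applies to $M_T$. With probability $1-o(1)$, some cleared round thus has $\mathrm{err}_\theta(f_r)\le\gamma$. Unless an estimate fails, round $\tau$ is then cleared as well, and
$$\mathrm{err}_\theta(f_\tau)\le\gamma+2/d,\qquad|g(e_\tau)-\bar g|\le3/d .$$
The first inequality proves distillation. The second bounds the observer's advantage by $3/d+o(1)$. □
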